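\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\title{Universal Approximation Theorem for Input Convex Neural Networks with an Arbitrary Activation Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the activation functions for which \emph{input convex neural
networks} (ICNNs) approximate all convex functions. For a convex nondecreasing
activation $\sigma$, this property fails if and only if there is $c>0$ such that
\[
\sigma(t+2h)-2\sigma(t+h)+\sigma(t)\ \ge\ c\,\bigl(\sigma(t+h)-2\sigma(t)+\sigma(t-h)\bigr)
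\]
for all $t\in\R$ and $h>0$. When no such $c$ exists, one neuron per layer is
enough. Hence every nonaffine Lipschitz activation is universal, while the
squared ReLU, the squared softplus and the exponential are not, however deep
and wide the network is. For one input we also characterize universality at
bounded depth, and we show that the distance from $|x|$ to all squared-ReLU
ICNNs on $[-1,1]$ is exactly $(3\sqrt3-5)/2$. For two or more inputs we prove
that the criterion does not depend on the activation of the first layer. The
same criterion decides whether gradients of ICNNs can generate all probability
distributions.
\end{abstract}

\section{Introduction}

Input convex neural networks, introduced by Amos, Xu and Kolter \cite{Amos},
are a standard way of learning a convex function. They serve as cost and
dynamics models in control \cite{Chen}, as potentials in optimal transport and
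generative modeling \cite{Makkuva,Huang}, and as energies in mechanics
\cite{Thakolkaran,Zheng}. A hidden layer of an ICNN has the form
\begin{equation}\label{eq:layer}
\mathbf z_{\ell}=\sigma\bigl(W_\ell\,\mathbf z_{\ell-1}+A_\ell\,\x+\mathbf b_\ell\bigr),
\end{equation}
where $\x$ is the input, the matrix $W_\ell$ has nonnegative entries, and the
activation $\sigma:\R\to\R$ is convex and nondecreasing. The direct input
weights $A_\ell$ are unrestricted.

Every such $\sigma$ makes the network convex in $\x$. We call a family of ICNNs
\emph{universal} if, conversely, every continuous convex function on a compact
convex set is a uniform limit of its members. This paper answers the question
of which activations give a universal family.

\medskip

\noindent
\textbf{Criteria for unconstrained networks.}
When the weights may have either sign, the corresponding question is classical.
Leshno, Lin, Pinkus and Schocken \cite{Leshno} proved that polynomials are the
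only continuous activations that fail with one hidden layer. Gripenberg
\cite{Gripenberg} and Kidger and Lyons \cite{Kidger} showed that, under a local
smoothness assumption, only affine activations fail for deep narrow networks.
Voigtlaender \cite{Voigtlaender} solved the problem for complex-valued networks.
A basic step in this theory is to subtract neurons from one another in order to
produce derivatives of $\sigma$, and from these the square and other
polynomials. The sign constraint in \eqref{eq:layer} forbids this step.

\medskip

\noindent
\textbf{From unconstrained to convex networks.}
Chen, Shi and Zhang \cite{Chen} proved that ReLU ICNNs are universal, by
representing maxima of affine functions exactly; see also Hanin \cite{Hanin}.
Huang, Chen, Tsirigotis and Courville \cite{Huang} extended this to
softplus-type activations, which approximate the ReLU after rescaling. They
deduced that gradients of these networks can transport an absolutely continuous
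distribution arbitrarily close to any target distribution. These conditions are
sufficient only. To our knowledge no characterization has been available, and
no nonaffine activation was known to fail when depth and width are unrestricted.

\medskip

\noindent
\textbf{Motivation for a complete criterion.}
Activations outside the known classes are in use. In mechanics, for example, the
network is differentiated to obtain stresses, and the models in
\cite{Thakolkaran,Zheng} use the squared softplus $\log^2(1+e^t)$. The
unconstrained theory might lead one to expect that enough depth makes any
nonaffine activation work. We show that this is false, and that the squared
softplus is a counterexample.

\medskip

\noindent
\textbf{Overview of results.}
Write $\Delta_h\sigma(t)=\sigma(t+h)-2\sigma(t)+\sigma(t-h)$, and let
$\gamma(\sigma)$ be the largest $c\in[0,1]$ such that
$\Delta_h\sigma(t+h)\ge c\,\Delta_h\sigma(t)$ for all $t$ and all $h>0$. Our
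main result is that, in every dimension,
\[
\text{ICNNs with activation $\sigma$ are universal}
\quad\Longleftrightarrow\quad \gamma(\sigma)=0 .
\]
Thus the curvature of $\sigma$ has to drop, from left to right, by arbitrarily
large factors. The locations and scales at which this happens do not matter.

Theorem~\ref{thm:one} proves this for one input. If $\gamma(\sigma)>0$, it gives
a positive lower bound for the error in approximating $|x|$ that is independent
of depth, width and weights. Theorem~\ref{thm:sharp} finds the exact error for
the squared ReLU. Theorem~\ref{thm:depth} shows that a different, two-sided
condition governs bounded depth, so that some activations are universal only
when the depth is allowed to grow.

Theorem~\ref{thm:many} treats two or more inputs. Here an arbitrary convex
activation may be used in the first layer without changing the criterion.
Theorem~\ref{thm:ot} is the corresponding characterization for the generation of
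probability distributions. We also show that networks built from a single
nonuniversal activation obey an interior $C^{1,\alpha}$ estimate whose constants
do not depend on the network (Corollary~\ref{cor:reg}).

\medskip

\noindent
\textbf{Relation to existing results.}
Known limitations of ICNNs rest on additional restrictions. Haubner et al.\
\cite{Haubner} exhibit a convex function of two variables that cannot be
approximated with one hidden layer. Gagneux et al.\ \cite{Gagneux} and Bakaev et
al.\ \cite{Bakaev} study exact representation by ReLU ICNNs of a given depth or
architecture. When the input weights are also sign-constrained, Bakaev et al.\
\cite{Bakaev} and Gammer \cite{Gammer} disprove universality for the ReLU by
finding an order property that every layer preserves. Our negative results
follow this general plan. The preserved inequalities are different, since our
input weights are free and the obstruction must come from the activation.

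In the positive direction we use the representation of maxima from \cite{Chen}
and the passage from potentials to distributions from \cite{Huang}. Iterating an
activation to obtain a ReLU or a step function is a device from the theory of
narrow networks \cite{Kim,Shin}. What is needed here is to carry it out with
positive weights under the sole assumption $\gamma(\sigma)=0$. The condition
$\gamma(\sigma)>0$ is a one-sided analogue, for $\sigma'$, of the quasisymmetry
condition of Beurling and Ahlfors \cite{Beurling}.

\section{Scalar ICNN Architecture}

Convexity of the network does not require the first activation to be monotone,
so we allow it to differ from the others. In the whole paper,
$\varphi:\R\to\R$ is convex and $\sigma:\R\to\R$ is convex and nondecreasing.
The usual model with a single activation is the case $\varphi=\sigma$. We write
$t_+=\max\{t,0\}$.

\medskip

\textbf{Networks with $L$ Hidden Layers.}
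For an input $x\in\R$, the hidden neurons compute
\[
z_{1,j}=\varphi(a_{1,j}x+b_{1,j}),\qquad
z_{\ell,j}=\sigma\Big(\sum_{i=1}^{N_{\ell-1}}w_{\ell,ji}\,z_{\ell-1,i}+a_{\ell,j}x+b_{\ell,j}\Big),
\quad 2\le \ell\le L,
\]
where $1\le j\le N_\ell$, and the output is
\[
H(x)=\sum_{j=1}^{N_L}v_j\,z_{L,j}+cx+d .
\]
The weights $w_{\ell,ji}$ and $v_j$ are nonnegative, and all other parameters are
arbitrary real numbers. We call $H$ a \emph{$(\varphi,\sigma)$-network}, or a
\emph{$\sigma$-network} if $\varphi=\sigma$. Its width is $\max_\ell N_\ell$.
Every neuron, every argument of an activation, and $H$ itself are convex
functions of $x$.

\medskip

\textbf{Two Indices of an Activation.}
For a convex function $\psi:\R\to\R$ and $h>0$, the second difference
$\Delta_h\psi(t)$ is nonnegative, and it vanishes exactly when $\psi$ is affine
on $[t-h,t+h]$. Define
\begin{align*}
\gamma(\psi)&=\max\{c\in[0,1]:\ \Delta_h\psi(t+h)\ge c\,\Delta_h\psi(t)\ \text{ for all } t,h\},\\
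\beta(\psi)&=\max\{c\in[0,1]:\ \Delta_h\psi(t-h)+\Delta_h\psi(t+h)\ge c\,\Delta_h\psi(t)\ \text{ for all } t,h\}.
\end{align*}
Clearly $\gamma(\psi)\le\beta(\psi)$, and both equal $1$ for affine $\psi$. Since
\[
\Delta_{2h}\psi(t)=\Delta_h\psi(t-h)+2\Delta_h\psi(t)+\Delta_h\psi(t+h),
\]
we have
\begin{equation}\label{eq:beta}
\Delta_{2h}\psi(t)\ge(2+\beta(\psi))\,\Delta_h\psi(t).
\end{equation}

\section{Universal Approximation Theorem for Convex Functions of One Variable}

We first allow arbitrary depth and width.

\begin{theorem}\label{thm:one}
The following conditions are equivalent:
\begin{enumerate}
\item $\gamma(\sigma)=0$ or $\beta(\varphi)=0$.
\item Every continuous convex function on a compact interval is a uniform limit
of $(\varphi,\sigma)$-networks.
\end{enumerate}
If $\kappa=\min\{\gamma(\sigma),\beta(\varphi)\}$ is positive, then every
$(\varphi,\sigma)$-network $H$ satisfies
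\begin{equation}\label{eq:five}
\Delta_{2h}H(x)\ge(2+\kappa)\,\Delta_hH(x)\qquad(x\in\R,\ h>0)
\end{equation}
and
\begin{equation}\label{eq:gap}
\max_{|x|\le1}\bigl|H(x)-|x|\bigr|\ge\frac{\kappa}{8+4\kappa}.
\end{equation}
In particular, $\sigma$-networks are universal if and only if $\gamma(\sigma)=0$.
\end{theorem}

The proof uses four lemmas. For $a\in\R$, let $s\ge0$ be the right derivative of
$\sigma$ at $a$, and write
\begin{equation}\label{eq:split}
\sigma(a+y)=\sigma(a)+sy+E_a(y)+\widetilde E_a(y),
\end{equation}
where $E_a$ vanishes on $(-\infty,0]$ and $\widetilde E_a$ vanishes on
$[0,\infty)$. Both functions are nonnegative, and $E_a$ is convex and
nondecreasing on $\R$. The first lemma allows us to discard the curvature of
$\sigma$ to the left of a suitable point. This is why the criterion is one-sided.

\begin{lemma}\label{lem:cut}
Let $\Lambda(g)=\sum_ic_i\,g(x_i)$ be a finite combination of point evaluations
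with $\sum_ic_i=0$. If $\Lambda(g)\ge0$, and $g(x_i)\ge a$ whenever $c_i<0$, then
\[
\Lambda(\sigma\circ g)\ge\sum_ic_i\,E_a\bigl(g(x_i)-a\bigr).
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:split} with $y=g(x_i)-a$. The affine part contributes
$s\Lambda(g)\ge0$. The contribution of $\widetilde E_a$ is nonnegative, because
its terms with $c_i<0$ vanish.
\end{proof}

\begin{lemma}\label{lem:grow}
Let $0\le\kappa\le\gamma(\sigma)$ and $E=E_a$. For all $y\in\R$ and $h>0$,
\begin{equation}\label{eq:grow}
E(y+2h)-2E(y+h)+E(y)\ge\kappa\bigl(E(y+h)-2E(y)\bigr).
\end{equation}
In particular, $E(2h)\ge(2+\kappa)E(h)$.
\end{lemma}

\begin{proof}
If $y\ge0$, the left side equals $\Delta_h\sigma(a+y+h)$, which is at least
\[
\kappa\,\Delta_h\sigma(a+y)=\kappa\bigl(E(y+h)-2E(y)+(E+\widetilde E_a)(y-h)\bigr).
\]
This gives \eqref{eq:grow}, and the choice $y=0$ gives the last assertion. If
$y<0<y+h$, then $E(y)=0$ and
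$E(y+2h)\ge E(2y+2h)\ge(2+\kappa)E(y+h)$. If $y+h\le0$, then $E(y)=E(y+h)=0$ and
there is nothing to prove.
\end{proof}

\begin{lemma}\label{lem:five}
Let $M>1$ and $Q\ge2$.
\begin{enumerate}
\item[(a)] Suppose that for all $a\in\R$ and $0<w\le u$,
\begin{equation}\label{eq:test}
E_a(w+Mu)-Q\,E_a(w+u)+(2Q-2)E_a(w)\ge0 .
\end{equation}
If $g$ is convex and $\Delta_{Mh}g(x)\ge Q\,\Delta_hg(x)$, then $\sigma\circ g$
satisfies the same inequality.
\item[(b)] If $\Delta_1H(0)\ge Q\,\Delta_{1/M}H(0)$, then
$\sup_{|x|\le1}\bigl|H(x)-|x|\bigr|\ge\frac12\bigl(\frac1M-\frac1Q\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality $\Delta_{Mh}g(x)\ge Q\Delta_hg(x)$ says that $\Lambda(g)\ge0$, where
\begin{equation}\label{eq:L1}
\Lambda(g)=g(x+Mh)+g(x-Mh)-Q\,g(x+h)-Q\,g(x-h)+(2Q-2)\,g(x).
\end{equation}

(a) Let $u,v,U,V$ be the values of $g-g(x)$ at $x+h$, $x-h$, $x+Mh$, $x-Mh$. By
symmetry we may assume $u\ge v$. Convexity of $g$ and the hypothesis give
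\begin{equation}\label{eq:uv}
u+v\ge0,\qquad U\ge Mu,\qquad V\ge Mv,\qquad U+V\ge Q(u+v).
\end{equation}
Put $\tau(y)=\sigma(g(x)+y)-\sigma(g(x))$. This function is convex and
nondecreasing, and $\tau(0)=0$. Hence $\tau(\lambda y)\ge\lambda\tau(y)$ for
$\lambda\ge1$ and $y\in\R$, and $\tau$ is superadditive on $[0,\infty)$. If
$v\ge0$, it follows that
\begin{equation}\label{eq:easy}
\tau(U)+\tau(V)\ge2\tau\Bigl(\frac{Q(u+v)}2\Bigr)\ge Q\,\tau(u+v)\ge Q\bigl(\tau(u)+\tau(v)\bigr),
\end{equation}
which is the claim. Note that \eqref{eq:test} was not used in this case.

If $v=-w<0$, then $0<w\le u$. Lemma~\ref{lem:cut} with $a=g(x-h)$ gives
\[
\Lambda(\sigma\circ g)\ge E_a(w+U)+E_a(w+V)-Q\,E_a(w+u)+(2Q-2)E_a(w).
\]
Since $E_a(w+U)\ge E_a(w+Mu)$ and $E_a(w+V)\ge0$, this is nonnegative by
\eqref{eq:test}.

(b) Take $x=0$ and $h=1/M$ in \eqref{eq:L1}. Then $\Lambda(|\cdot|)=2-2Q/M$, so
$\Lambda(H-|\cdot|)\ge2Q/M-2$. The absolute values of the coefficients of
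$\Lambda$ add up to $4Q$, and the bound follows.
\end{proof}

By a \emph{$\sigma$-chain} we mean a composition
$A_N\circ\sigma\circ A_{N-1}\circ\cdots\circ\sigma\circ A_0$ in which all
$A_i:\R\to\R$ are increasing affine maps.

\begin{lemma}\label{lem:relu}
If $\gamma(\sigma)=0$, then on every interval $[-T,T]$ the function
$r\mapsto r_+$ is a uniform limit of $\sigma$-chains.
\end{lemma}

\begin{proof}
Fix an integer $m\ge4$ and put $\delta=1/m$. Choose $t$ and $h$ with
$\Delta_h\sigma(t+h)<\delta^{2m}\Delta_h\sigma(t)$. Let $s_0,s_1,s_2$ be the
slopes of the chords of $\sigma$ over $[t-h,t]$, $[t,t+h]$, $[t+h,t+2h]$, and let
$s$ be the right derivative at $t+h$. Then
\[
0\le s_0<s_1\le s\le s_2,\qquad s_2-s_1<\delta^{2m}(s_1-s_0).
\]
Define
\[
\rho(y)=\frac{\sigma(t+h+hy)-\sigma(t+h)}{sh},\qquad X(y)=\rho(y)-y,\qquad
\eta=\frac{s_1-s_0}{s}\in(0,1].
\]
The map $\rho$ is nondecreasing. The function $X$ is convex and nonnegative with
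$X(0)=0$, so it is nonincreasing on $(-\infty,0]$. Moreover,
\[
X(-2)=\frac{2s-s_0-s_1}{s}\ge\eta,\qquad X(1)=\frac{s_2-s}{s}\le\eta\,\delta^{2m}.
\]

We look for a threshold at which $X$ drops sharply. Let $j$ be the largest index
in $\{0,\dots,2m\}$ with $X(-2+j\delta)\ge\eta\delta^j$. The index $0$ qualifies
and the index $2m$ does not, so $j\le2m-1$. Put $\theta=-2+j\delta\le-\delta$ and
$\lambda=\eta\delta^j\in(0,1]$. Both $X(\theta+\delta)$ and $X(1)$ are at most
$\lambda\delta$. Therefore
\begin{equation}\label{eq:drop}
X\ge\lambda\ \text{ on }(-\infty,\theta],\qquad
X\le\lambda\delta\ \text{ on }[\theta+\delta,1].
\end{equation}

Let $N=\lceil1/\lambda\rceil$, so that $1\le N\lambda\le2$, and let $\rho^k$
denote the $k$-th iterate of $\rho$. Every orbit of $\rho$ is nondecreasing. By
\eqref{eq:drop}, an orbit advances by at least $\lambda$ at each step for as long
as it lies below $\theta$. Hence
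\[
\rho^N(y)\ge\max\{y,\theta\}\qquad\text{for }y\ge\theta-1 .
\]
If $\theta+\delta\le y\le1-2\delta$, then \eqref{eq:drop} and induction give
$y\le\rho^k(y)\le y+k\lambda\delta\le1$ for $k\le N$, so
$\rho^N(y)\le y+2\delta$. If $y\le\theta+\delta$, monotonicity gives
$\rho^N(y)\le\rho^N(\theta+\delta)\le\theta+3\delta$. Since
$\theta+\frac12\le1-2\delta$, we conclude that
\[
0\le\rho^N(y)-\max\{y,\theta\}\le3\delta\qquad\text{for }|y-\theta|\le\tfrac12 .
\]
Thus the $\sigma$-chain $R(r)=2T\bigl(\rho^N(\theta+r/(2T))-\theta\bigr)$
satisfies $0\le R(r)-r_+\le6T/m$ on $[-T,T]$. Since $m$ is arbitrary, the lemma
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\noindent\textbf{Necessity.}
Suppose that $\kappa>0$. For $M=2$ and $Q=2+\kappa$, the left side of
\eqref{eq:test}, with $E=E_a$, equals
\[
\bigl[E(w+2u)-2E(w+u)+E(w)\bigr]-\kappa\bigl[E(w+u)-2E(w)\bigr]+E(w),
\]
which is nonnegative by Lemma~\ref{lem:grow}.

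Consider the class of convex functions that satisfy \eqref{eq:five}. It contains
the affine functions and, by \eqref{eq:beta}, all functions $\varphi(ax+b)$. It
is closed under nonnegative linear combinations. By Lemma~\ref{lem:five}(a) it is
closed under $g\mapsto\sigma\circ g$. It therefore contains every
$(\varphi,\sigma)$-network. Lemma~\ref{lem:five}(b) now gives \eqref{eq:gap}, so
condition 2 fails.

\medskip

\noindent\textbf{Sufficiency.}
Let $f$ be continuous and convex on a compact interval $I$. It is the supremum of
its affine minorants \cite[Theorem~12.1]{Rockafellar}, so by compactness it is a
uniform limit of finite maxima of affine functions. We may thus assume that
$f=\max\{l_1,\dots,l_k\}$ with all $l_i$ affine.

Suppose first that $\gamma(\sigma)=0$, and let $\varepsilon>0$. Set $H_1=l_1$,
which is a network of width one with output weight zero. Given $H_i$, use
Lemma~\ref{lem:relu} to choose a $\sigma$-chain $R_i$ that is within
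$\varepsilon/k$ of $r_+$ on the compact set $(H_i-l_{i+1})(I)$, and put
\[
H_{i+1}=R_i\circ(H_i-l_{i+1})+l_{i+1}.
\]
This is again a network of width one: the terms $\pm l_{i+1}$ enter through the
direct input weights, and all weights between neurons are nonnegative. On $I$ we
have $|H_{i+1}-\max\{H_i,l_{i+1}\}|\le\varepsilon/k$. By induction,
$|H_k-f|<\varepsilon$ on $I$.

Suppose next that $\beta(\varphi)=0$. Given $c>0$, choose $t,h$ with
$\Delta_h\varphi(t-h)+\Delta_h\varphi(t+h)<c\,\Delta_h\varphi(t)$, and put
\[
P(y)=\frac{2\varphi(t+hy)-2\varphi(t)-y\bigl(\varphi(t+h)-\varphi(t-h)\bigr)}{\Delta_h\varphi(t)} .
\]
Then $P$ is convex, $P(0)=0$, $P(\pm1)=1$ and $P(\pm2)\le2+2c$. For $|y|\le1$,
convexity gives
\[
|y|\ge P(y)\ge1-(1+2c)(1-|y|)\ge|y|-2c .
\]
After translation and scaling, each function $|x-x_0|$ is therefore a uniform
limit on $I$ of networks with a single neuron. Since $f$ is an affine function
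plus a nonnegative combination of finitely many such functions, it is a uniform
limit of networks with one hidden layer.

The last assertion of the theorem follows from $\gamma(\sigma)\le\beta(\sigma)$.
\end{proof}

The criterion is easy to apply.

\begin{corollary}\label{cor:examples}
Let $\sigma$ be nonaffine. Each of the following implies $\gamma(\sigma)=0$:
\begin{enumerate}
\item[(i)] $\liminf_{t\to\infty}\sigma(t)/t^p=0$ for every $p>1$, which holds in
particular if $\sigma$ is Lipschitz;
\item[(ii)] $\sigma$ fails to be differentiable at some point;
\item[(iii)] $\sigma$ is affine on some interval $[a,b]$ with $a<b$, but not on
$(-\infty,b]$.
\end{enumerate}
On the other hand, $\gamma=1$ for $e^t$ and for $t_+^p$ with $p\ge2$;
$\gamma>0$ for $t_+^p$ with $1<p<2$; and $\gamma\ge1/2$ for $\log^2(1+e^t)$.
\end{corollary}

\begin{proof}
Suppose that $\gamma=\gamma(\sigma)>0$. Choose $a,h$ with $E_a(h)>0$. By
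Lemma~\ref{lem:grow}, $E_a(2^kh)\ge(2+\gamma)^kE_a(h)$. Hence $\sigma(t)\ge ct^p$
for large $t$, with $c>0$ and $p=\log_2(2+\gamma)>1$. This excludes (i). At a
point $t$ where the derivative jumps, $\Delta_h\sigma(t)/h$ has a positive limit
as $h\to0$, whereas $\Delta_h\sigma(t+h)/h\to0$. This excludes (ii). Finally,
$\Delta_h\sigma(t+h)=0$ forces $\Delta_h\sigma(t)=0$, so an interval on which
$\sigma$ is affine extends indefinitely to the left. This excludes (iii).

If $\sigma'$ is locally absolutely continuous, then
\begin{equation}\label{eq:tent}
\Delta_h\sigma(t)=\int_\R(h-|y-t|)_+\,\sigma''(y)\,dy .
\end{equation}
So $\gamma(\sigma)\ge c$ whenever $c\le1$ and $\sigma''(y+h)\ge c\,\sigma''(y)$
for all $h>0$ and almost all $y$. This settles $e^t$ and $t_+^p$ with $p\ge2$. For
$\sigma(t)=\log^2(1+e^t)$, put $q=e^t/(1+e^t)$. Then
\[
\tfrac12\sigma''(t)=q^2+q(1-q)\log\frac1{1-q}\in[q^2,2q^2],
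\]
and $q$ increases with $t$, so $c=1/2$ is admissible. For $t_+^p$ with $1<p<2$,
homogeneity reduces the question to $h=1$, and $\Delta_1\sigma(t)=0$ for
$t\le-1$. On $(-1,\infty)$ the ratio $\Delta_1\sigma(t+1)/\Delta_1\sigma(t)$ is
continuous and positive, with limits $\infty$ and $1$ at the two ends. Its
infimum is therefore positive.
\end{proof}

For instance, no squared-softplus ICNN approximates $|x|$ on $[-1,1]$ with error
below $1/20$. For the squared ReLU we can compute the best error exactly. It is
attained by two neurons, and it is not much smaller than the error $1/8$ of the
parabola $x^2+1/8$.

\begin{theorem}\label{thm:sharp}
Suppose that $\sigma$ is differentiable and $\sigma'$ is convex, as for $e^t$ and
for $t_+^p$ with $p\ge2$. Then every $\sigma$-network $H$ satisfies
\[
\max_{|x|\le1}\bigl|H(x)-|x|\bigr|\ge e_*:=\frac{3\sqrt3-5}{2}=0.0980\ldots
\]
For $\sigma(t)=t_+^2$, equality holds for a network with one hidden layer of two
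neurons.
\end{theorem}

\begin{proof}
We verify \eqref{eq:test} for $M=1+2/\sqrt3$ and $Q=2+\sqrt3$. The right
derivative of $\sigma'$ is nonnegative and nondecreasing, so
$E_a(y)=\int_{[0,\infty)}(y-\theta)_+^2\,dm(\theta)$ for a nonnegative measure
$m$. With $r=(w-\theta)/u$, it is thus enough to show that
\[
(r+M)_+^2-Q\,(r+1)_+^2+(2Q-2)\,r_+^2\ge0\qquad(r\in\R).
\]
For $r\ge0$ the left side equals $(1+\sqrt3)(r-1/\sqrt3)^2$. For $-1\le r<0$ we
have $r+M\ge\sqrt Q\,(r+1)\ge0$, because $M^2>Q>1$. The case $r<-1$ is trivial.

Affine functions satisfy $\Delta_{Mh}g\ge Q\Delta_hg$. By
Lemma~\ref{lem:five}(a) and induction over the layers, so does every
$\sigma$-network. Since $1/M=2\sqrt3-3$ and $1/Q=2-\sqrt3$,
Lemma~\ref{lem:five}(b) gives the lower bound $e_*$.

For equality, put $s=2-\sqrt3$, so that $e_*=s^2/(1-s)$, and let
\[
H(x)=e_*+\frac{(s+x)_+^2+(s-x)_+^2-2s^2}{2-2s}.
\]
This function is even. On $[s,1]$ we have
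$H(x)-x=(x-1+2s)^2/(2-2s)-e_*$. Hence the convex function $H(x)-x$ equals $e_*$ at
$0$ and at $1$, and it has the minimum value $-e_*$ at $1-2s\in(s,1)$. So
$|H(x)-x|\le e_*$ on $[0,1]$.
\end{proof}

The chains in Lemma~\ref{lem:relu} become longer as the accuracy increases. The
next theorem says when unbounded depth is unavoidable.

\begin{theorem}\label{thm:depth}
The following conditions are equivalent:
\begin{enumerate}
\item $\beta(\varphi)=0$ or $\beta(\sigma)=0$.
\item There is $L$ such that every continuous convex function on a compact
interval is a uniform limit of $(\varphi,\sigma)$-networks with at most $L$
hidden layers.
\end{enumerate}
One may take $L=1$ if $\beta(\varphi)=0$, and $L=2$ if $\beta(\sigma)=0$. If both
indices are positive, every network $H$ with at most $L$ hidden layers satisfies
\[
\max_{|x|\le1}\bigl|H(x)-|x|\bigr|\ge\frac{\beta(\varphi)}{12}\Bigl(\frac{\beta(\sigma)}7\Bigr)^{L-1}.
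\]
\end{theorem}

\begin{proof}
\noindent\textbf{Necessity.}
Let $\beta=\beta(\sigma)>0$ and $0<\kappa\le1$. We show that if a convex function
$g$ satisfies \eqref{eq:five} with constant $\kappa$, then $\sigma\circ g$
satisfies it with constant $\kappa\beta/7$. The error bound then follows from
\eqref{eq:beta}, induction over the layers, and Lemma~\ref{lem:five}(b).

Use the notation $u,v,U,V,\tau$ from the proof of Lemma~\ref{lem:five}, with
$M=2$, $Q=2+\kappa$ and $u\ge v$. Put
\[
G_+=\tau(U)-2\tau(u)\ge0,\quad G_-=\tau(V)-2\tau(v)\ge0,\quad G=G_++G_-,\quad
T=\tau(u)+\tau(v).
\]
We must prove that $T\le7G/(\kappa\beta)$. If $v\ge0$, then \eqref{eq:easy} gives
$T\le G/\kappa$.

Let $v=-w<0$. By \eqref{eq:uv}, the numbers $p=U-2u$ and $q=V+2w$ are nonnegative
and $p+q\ge\kappa(u-w)\ge0$. Put $b=-\tau(-w)/w\ge0$ and $D(y)=\tau(y)-by$. The
convex function $D$ vanishes at $-w$ and $0$. So it is nonnegative outside
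$(-w,0)$ and nondecreasing on $[0,\infty)$. We have
\begin{equation}\label{eq:T}
T=b(u-w)+D(u),\qquad G_+\ge bp+\Delta_u\tau(u),\qquad G_-\ge\Delta_w\tau(-w).
\end{equation}
If $V\notin(-w,0)$, then $G_-=bq+D(V)\ge bq$. Otherwise $q<2w$ and
$G_-\ge-\tau(-w)=bw\ge bq/2$. In both cases $G\ge b(p+q)/2$, and so
\begin{equation}\label{eq:b}
b(u-w)\le2G/\kappa .
\end{equation}

It remains to show that $D(u)\le5G/(\kappa\beta)$. Suppose that $w\le u/2$. By
monotonicity of $\tau$, the inequality $D(-u)\ge0$, and \eqref{eq:b},
\[
\Delta_u\tau(-u)\le-\tau(-u)\le bu\le2b(u-w)\le4G/\kappa .
\]
Hence
$\beta D(u)\le\beta\Delta_u\tau(0)\le\Delta_u\tau(u)+\Delta_u\tau(-u)\le5G/\kappa$.

Suppose that $w>u/2$. By convexity, $\tau(2y)-2\tau(y)$ is nondecreasing for
$y\ge0$, so $\Delta_w\tau(w)\le\Delta_u\tau(u)\le G_+$. Together with
\eqref{eq:T}, this gives $\beta D(w)=\beta\Delta_w\tau(0)\le G$. Therefore
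\[
D(u)\le D(2w)=2D(w)+\Delta_w\tau(w)\le3G/\beta .
\]

\medskip

\noindent\textbf{Sufficiency.}
The case $\beta(\varphi)=0$ was treated in the proof of Theorem~\ref{thm:one}. If
$\beta(\sigma)=0$, apply the same construction to $\sigma$ in the second layer,
with all weights $w_{2,ji}$ equal to zero.
\end{proof}

\medskip

\noindent\textbf{Remark.}
The two criteria are different. Let
$\sigma(t)=t_+^2-(t-1)_+^2+(t-2)_+^2$, so that $\sigma''=2$ on
$S=[0,1]\cup[2,\infty)$ and $\sigma''=0$ elsewhere, apart from three points. Then
$\gamma(\sigma)=0$ by Corollary~\ref{cor:examples}(iii). To bound $\beta(\sigma)$,
note that $S\cap[y-r,y+r]$ has measure at least $r/2$ for all $y\in S$ and $r>0$.
If $\Delta_h\sigma(t)>0$, some $y\in S$ lies within $h$ of $t$. Taking $r=h/2$, we
see that the part of $S$ at distance between $h/16$ and $3h/2$ from $t$ has
measure at least $h/8$. By \eqref{eq:tent},
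\[
\Delta_h\sigma(t-h)+\Delta_h\sigma(t+h)\ge2\cdot\frac h{16}\cdot\frac h8\ge\frac{\Delta_h\sigma(t)}{128}.
\]
So $\sigma$-networks are universal, but already in one variable no bounded depth
suffices.

\section{Vector Inputs and Multivariate Convex Functions}

\subsection{ICNN Architecture with Vector Inputs}

For $\x\in\R^n$, a $(\varphi,\sigma)$-network is given by
\[
z_{1,j}=\varphi\bigl(\langle\mathbf a_{1,j},\x\rangle+b_{1,j}\bigr),\qquad
z_{\ell,j}=\sigma\Big(\sum_{i=1}^{N_{\ell-1}}w_{\ell,ji}\,z_{\ell-1,i}+\langle\mathbf a_{\ell,j},\x\rangle+b_{\ell,j}\Big)
\]
for $2\le\ell\le L$, and
\[
H(\x)=\sum_{j=1}^{N_L}v_j\,z_{L,j}+\langle\mathbf c,\x\rangle+d,
\]
again with $w_{\ell,ji}\ge0$ and $v_j\ge0$. The restriction of $H$ to a line is a
scalar network. Theorem~\ref{thm:one} therefore gives a regularity estimate. In
contrast to the gradient bounds of Zhou and Simonetto \cite{Zhou}, it involves
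neither the weights nor the depth. We write $B(\x,r)$ for the closed Euclidean
ball.

\begin{corollary}\label{cor:reg}
Let $\gamma=\gamma(\sigma)>0$ and $\alpha=\log_2(1+\gamma/2)$. Every
$\sigma$-network $H$ is differentiable. If $\omega$ is the oscillation of $H$ on
$B(\x,r)$ and $|\x'-\x|\le r/2$, then
\[
|\nabla H(\x')-\nabla H(\x)|\le\frac{32\,\omega}{r}\Bigl(\frac{|\x'-\x|}{r}\Bigr)^{\alpha}.
\]
\end{corollary}

\begin{proof}
Let $\boldsymbol\xi$ be a subgradient at $\x$, and put
$R(\y)=H(\x+\y)-H(\x)-\langle\boldsymbol\xi,\y\rangle\ge0$. For $0<|\y|\le r$,
choose $k\ge0$ with $r/2<2^k|\y|\le r$. Applying \eqref{eq:five} $k$ times, we get
\[
R(\y)\le R(\y)+R(-\y)\le2\omega\,(2+\gamma)^{-k}\le2\omega\,(2|\y|/r)^{1+\alpha}.
\]
Thus $H$ is differentiable at $\x$. Let $d=|\x'-\x|$, and let $\y$ have length $d$
and the direction of $\nabla H(\x')-\nabla H(\x)$. Since $R$ is convex and
nonnegative,
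\[
d\,|\nabla H(\x')-\nabla H(\x)|\le R(\x'-\x+\y)\le2\omega\,(4d/r)^{1+\alpha}\le32\,\omega\,(d/r)^{1+\alpha}.\qedhere
\]
\end{proof}

\subsection{Universal Approximation Theorem for Convex Functions of Several Variables}

In one variable, a ReLU first layer gives universality whatever nonconstant
activation follows it, so restriction to lines cannot settle the general case.
For $n\ge2$ we use an inequality on triangles, and the first layer turns out to
be irrelevant.

\begin{theorem}\label{thm:many}
Let $n\ge2$, let $K\subset\R^n$ be a compact convex set with nonempty interior,
and let $\varphi$ be any convex function. The following conditions are
equivalent:
\begin{enumerate}
\item $\gamma(\sigma)=0$.
\item Every continuous convex function on $K$ is a uniform limit of
$(\varphi,\sigma)$-networks.
\item Every continuous convex function on $K$ is a uniform limit of
$(\varphi,\sigma)$-networks of width one.
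\end{enumerate}
If $\gamma=\gamma(\sigma)>0$, then the networks are nowhere dense among the
continuous convex functions on $K$, and every network $H$ satisfies
\begin{equation}\label{eq:gapn}
\max_{\x\in[-1,1]^n}\bigl|H(\x)-\max\{0,x_1,x_2\}\bigr|\ge\frac{\gamma}{24+6\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
Condition 3 trivially implies condition 2.

\medskip

\noindent\textbf{Necessity.}
Let $\gamma>0$ and put $\eta=\gamma/4$. Consider a triangle with vertices
$\mathbf p_1,\mathbf p_2,\mathbf p_3$ and centroid $\mathbf o$, and let
$\mathbf m_i$ be the midpoint of the side opposite $\mathbf p_i$. Define
\begin{equation}\label{eq:L2}
\Lambda_\eta(g)=\sum_{i=1}^3g(\mathbf p_i)-(1+\eta)\sum_{i=1}^3g(\mathbf m_i)+3\eta\,g(\mathbf o).
\end{equation}
We claim that $\Lambda_\eta(H)\ge0$ for every network $H$. The functional is
linear and vanishes on affine functions, so it suffices to treat the two kinds of
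neurons.

For the first layer we use Popoviciu's inequality \cite{Popoviciu}: for every
convex $\varphi:\R\to\R$ and all real $t_1,t_2,t_3$,
\[
\sum_{i=1}^3\varphi(t_i)+3\varphi\Bigl(\frac{t_1+t_2+t_3}3\Bigr)\ge2\sum_{i<j}\varphi\Bigl(\frac{t_i+t_j}2\Bigr).
\]
It says that $\Lambda_1(g)\ge0$ for $g(\x)=\varphi(\langle\mathbf a,\x\rangle+b)$.
Also $\Lambda_0(g)\ge0$ for every convex $g$. Since
$\Lambda_\eta=(1-\eta)\Lambda_0+\eta\Lambda_1$, every first-layer neuron satisfies
$\Lambda_\eta\ge0$.

For the other layers we first show that, for $E=E_a$ and all real $s,t$,
\begin{equation}\label{eq:pair}
\tfrac12E(s)+E(t)\ge(1+\eta)\,E(c),\qquad c=\frac{s+t}2 .
\end{equation}
If $t\ge s$, convexity and monotonicity bound the left side below by
$E(c)+\frac12E(t)\ge\frac32E(c)$. If $t<s$, apply Lemma~\ref{lem:grow} with $y=t$,
$h=c-t$ and $\kappa=\gamma/2$. Since $\gamma\le1$, it gives
\[
E(s)-2E(c)+E(t)\ge\tfrac\gamma2E(c)-E(t),
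\]
which is \eqref{eq:pair}.

Now let $g$ be convex with $\Lambda_\eta(g)\ge0$. Number the vertices so that
$a=g(\mathbf m_1)$ is the smallest of the three midpoint values, and put
$A_i=g(\mathbf p_i)-a$. By convexity,
\[
g(\mathbf m_2)-a\le\frac{A_1+A_3}2,\qquad g(\mathbf m_3)-a\le\frac{A_1+A_2}2 .
\]
Apply Lemma~\ref{lem:cut}. The term at $\mathbf m_1$ is zero and the term at
$\mathbf o$ is nonnegative. Since $E=E_a$ is nondecreasing, we obtain
\[
\Lambda_\eta(\sigma\circ g)\ge\sum_{j=2}^3\Bigl[\tfrac12E(A_1)+E(A_j)-(1+\eta)E\Bigl(\frac{A_1+A_j}2\Bigr)\Bigr].
\]
This is nonnegative by \eqref{eq:pair}. The claim follows by induction over the
layers.

Let $F(\x)=\max\{0,x_1,x_2\}$, and take
\begin{equation}\label{eq:tri}
\mathbf p_1=\mathbf e_1+\mathbf e_2,\qquad\mathbf p_2=-\mathbf e_1,\qquad\mathbf p_3=-\mathbf e_2,
\end{equation}
where $\mathbf e_i$ are the coordinate vectors. The values of $F$ are $1,0,0$ at
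the vertices, $0,\frac12,\frac12$ at the midpoints, and $0$ at the centroid. So
$\Lambda_\eta(F)=-\eta$. The absolute values of the coefficients of
$\Lambda_\eta$ add up to $6(1+\eta)$, and \eqref{eq:gapn} follows.

Finally, every continuous convex function on $K$ is arbitrarily close to a finite
maximum $f$ of affine functions. Such an $f$ is affine near some interior point
$\x_0$ of $K$. For every $\varepsilon>0$, the convex function
$f+\varepsilon F(\cdot-\x_0)$ has $\Lambda_\eta<0$ on a small copy of the triangle
\eqref{eq:tri} centered at $\x_0$. It is therefore not a limit of networks. Hence
the closure of the networks has empty interior, and condition 2 fails.

\medskip

\noindent\textbf{Sufficiency.}
Let $\gamma(\sigma)=0$. It is enough to approximate $\max\{l_1,\dots,l_k\}$ with
$l_i$ affine on $\R^n$. The recursion
$H_{i+1}=R_i\circ(H_i-l_{i+1})+l_{i+1}$ from the proof of Theorem~\ref{thm:one}
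applies with $K$ in place of $I$. It produces networks of width one, which proves
condition 3.
\end{proof}

\medskip

\noindent\textbf{Remark.}
The proof of \eqref{eq:gapn} is unchanged if a neuron may use all earlier layers
with nonnegative weights, or if the neurons have different activations whose
indices are all at least $\gamma$. One may also feed convex quadratic functions
and Euclidean norms $|A\x+\mathbf b|$ into every layer, as in the architectures of
\cite{Liu,Zhou}. These are sums or averages of convex functions of one linear
form, so they satisfy $\Lambda_\eta\ge0$. Passing to $L^p(K)$ does not restore
universality either, since convex functions that converge almost everywhere
converge locally uniformly in the interior \cite[Theorem~10.8]{Rockafellar}.
Removing the sign constraint does restore it: with unrestricted weights, the
architecture \eqref{eq:layer} is dense in $C(K)$ for every continuous nonaffine
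activation \cite[Theorem~2]{Ismailov}.

\subsection{Universal Approximation Theorem for Probability Distributions}

In generative modeling one uses the gradient of an ICNN. We write $T_\#\mu$ for
the image of a measure $\mu$ under a map $T$.

\begin{theorem}\label{thm:ot}
Let $\mu$ be an absolutely continuous probability measure on $\R^n$. Assume that
$n\ge2$ or $\varphi=\sigma$. The following conditions are equivalent:
\begin{enumerate}
\item $\gamma(\sigma)=0$.
\item For every Borel probability measure $\nu$ on $\R^n$ there are
$(\varphi,\sigma)$-networks $H_k$ such that $(\nabla H_k)_\#\mu\to\nu$ weakly.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two known results. First, by McCann's theorem \cite{McCann}, for every
$\nu$ there is a convex function $\psi:\R^n\to\R\cup\{+\infty\}$ with
$(\nabla\psi)_\#\mu=\nu$, and $\nabla\psi$ is unique $\mu$-almost everywhere.
Second, if finite convex functions converge pointwise to a finite function on an
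open convex set, then their gradients converge almost everywhere on that set
\cite[Theorems~24.5 and~25.5]{Rockafellar}.

Let $\Omega$ be the interior of the convex hull of the support of $\mu$. The
boundary of a convex set is a null set, so $\mu(\Omega)=1$.

\medskip

\noindent\textbf{Necessity.}
Let $\gamma(\sigma)>0$. Put $F(x)=|x|$ if $n=1$, and $F(\x)=\max\{0,x_1,x_2\}$ if
$n\ge2$. The proofs of Theorems~\ref{thm:one} and~\ref{thm:many} give a finite
combination $\Lambda$ of point evaluations, of the form \eqref{eq:L1} or
\eqref{eq:L2}, that is nonnegative on all networks and has $\Lambda(F)<0$. Let
$S\subset\Omega$ be the set where the density of $\mu$ is positive. After a
translation we may assume that $\mathbf 0\in S$ is a Lebesgue density point of
$S$. Put $\nu=(\nabla F)_\#\mu$, and suppose that $(\nabla H_k)_\#\mu\to\nu$. We
may take $H_k(\mathbf0)=0$.

We show that the $H_k$ are locally Lipschitz on $\Omega$, uniformly in $k$. Given
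$\x\in\Omega$, choose finitely many points of the support whose convex hull
contains a ball $B(\x,3r)$. Let $B_i$ be the balls of radius $r$ about these
points, and let $d$ be the diameter of their union. By tightness there is $R$ with
$\mu\{|\nabla H_k|>R\}<\min_i\mu(B_i)$ for all $k$. For each $k$ we can thus pick
$\y_i\in B_i$ with $|\nabla H_k(\y_i)|\le R$. The convex hull of the $\y_i$
contains $B(\x,2r)$. If $\boldsymbol\xi$ is a subgradient of $H_k$ at
$\x'\in B(\x,r)$, monotonicity of subgradients gives
\[
\langle\boldsymbol\xi,\y_i-\x'\rangle\le\langle\nabla H_k(\y_i),\y_i-\x'\rangle\le Rd .
\]
Taking convex combinations, we get $\langle\boldsymbol\xi,\y-\x'\rangle\le Rd$ for
all $\y\in B(\x',r)$. Hence $|\boldsymbol\xi|\le Rd/r$.

By the Arzel\`a--Ascoli theorem, a subsequence of $H_k$ converges locally
uniformly on $\Omega$ to a convex function $f$, which we extend by $+\infty$. The
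gradients converge almost everywhere, so $(\nabla f)_\#\mu=\nu$. By uniqueness,
$\nabla f=\nabla F$ almost everywhere on $S$.

Put $f_j(\y)=jf(\y/j)$. As $j\to\infty$, these functions converge pointwise to the
directional derivative $f_\infty$ of $f$ at $\mathbf 0$, which is a finite convex
function. Hence $\nabla f_j\to\nabla f_\infty$ almost everywhere. Since $F$ is
positively homogeneous, $\nabla f_j=\nabla F$ almost everywhere on $jS$. Since
$\mathbf 0$ is a density point, the part of any fixed ball outside $jS$ has
measure tending to zero. Thus $\nabla f_\infty=\nabla F$ almost everywhere, and
$f_\infty=F$ because both vanish at $\mathbf 0$. However, each function
$jH_k(\cdot/j)$ is a network, so $\Lambda(f_j)\ge0$ for large $j$. This gives
$\Lambda(F)\ge0$, a contradiction.

\medskip

\noindent\textbf{Sufficiency.}
Here we argue as in \cite{Huang}. Let $\psi$ be McCann's potential for $\nu$. The
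convex set on which $\psi$ is finite has full $\mu$-measure, so its interior
contains $\Omega$, and $\psi$ is continuous on $\Omega$. Exhaust $\Omega$ by
compact convex sets. Theorem~\ref{thm:one} or~\ref{thm:many} gives networks $H_k$
that converge to $\psi$ locally uniformly on $\Omega$. Then
$\nabla H_k\to\nabla\psi$ $\mu$-almost everywhere, and so
$(\nabla H_k)_\#\mu\to\nu$ weakly.
\end{proof}

\section{Discussion and Conclusions}

The index $\gamma(\sigma)$ divides the convex nondecreasing activations into two
classes. If it vanishes, iterating one neuron produces the ReLU, and ICNNs
approximate all convex functions and generate all distributions. If it is
positive, all networks with that activation satisfy a common linear inequality
that some simple convex functions violate. Adding layers or neurons then cannot
push the error for these functions below a fixed level. No smoothness assumption
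is needed in either case.

For the choice of an activation, the practical consequence is that smoothness is
harmless, since every nonaffine Lipschitz activation is universal. Curvature that
never drops sharply to the right, as with the squared softplus, the powers
$t_+^p$ for $p>1$ and the exponential, rules universality out. Such networks may
still fit a particular target well, and Corollary~\ref{cor:reg} shows that they
carry a built-in regularity which may be desirable. When universality is wanted
in two or more variables, it is not enough to place a ReLU in the first layer.

Several questions remain. Our positive results give no bound on the depth needed
for a prescribed accuracy, and we do not claim that the constants in our lower
bounds are optimal, except in Theorem~\ref{thm:sharp}. When $\gamma(\sigma)>0$, we
have found inequalities that hold on the closure of the networks, but not a full
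description of that closure. It would also be of interest to find the criterion
for convex monotone gates with several arguments.

\begin{thebibliography}{99}

\bibitem{Amos}
B.~Amos, L.~Xu and J.~Z.~Kolter, Input convex neural networks,
\emph{International Conference on Machine Learning}, 2017.

\bibitem{Bakaev}
E.~Bakaev, F.~Brunck, C.~Hertrich, D.~Reichman and A.~Yehudayoff, On the depth of
monotone ReLU neural networks and ICNNs, arXiv:2505.06169.

\bibitem{Beurling}
A.~Beurling and L.~Ahlfors, The boundary correspondence under quasiconformal
mappings, \emph{Acta Math.} 96 (1956), 125--142.

\bibitem{Chen}
Y.~Chen, Y.~Shi and B.~Zhang, Optimal control via neural networks: a convex
approach, \emph{International Conference on Learning Representations}, 2019.

\bibitem{Gagneux}
A.~Gagneux, M.~Massias, E.~Soubies and R.~Gribonval, Convexity in ReLU neural
networks: beyond ICNNs?, arXiv:2501.03017.

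\bibitem{Gammer}
F.~Gammer, Universal neural network approximation of symmetric polyconvex
energies and envelopes, arXiv:2610.32598.

\bibitem{Gripenberg}
G.~Gripenberg, Approximation by neural networks with a bounded number of nodes at
each level, \emph{J. Approx. Theory} 122 (2003), 260--266.

\bibitem{Hanin}
B.~Hanin, Universal function approximation by deep neural nets with bounded width
and ReLU activations, arXiv:1708.02691.

\bibitem{Haubner}
J.~Haubner, O.~Hellan, M.~Zeinhofer and M.~Kuchta, Learning mesh motion
techniques with application to fluid-structure interaction, arXiv:2206.02217.

\bibitem{Huang}
C.-W.~Huang, R.~T.~Q.~Chen, C.~Tsirigotis and A.~Courville, Convex potential
flows: universal probability distributions with optimal transport and convex
optimization, \emph{International Conference on Learning Representations}, 2021.

\bibitem{Ismailov}
V.~Ismailov, Universal approximation theorem for input-connected multilayer
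perceptrons, arXiv:2601.14026.

\bibitem{Kidger}
P.~Kidger and T.~Lyons, Universal approximation with deep narrow networks,
\emph{Conference on Learning Theory}, 2020.

\bibitem{Kim}
N.~Kim, C.~Min and S.~Park, Minimum width for universal approximation using ReLU
networks on compact domain, \emph{International Conference on Learning
Representations}, 2024.

\bibitem{Leshno}
M.~Leshno, V.~Ya.~Lin, A.~Pinkus and S.~Schocken, Multilayer feedforward networks
with a nonpolynomial activation function can approximate any function,
\emph{Neural Networks} 6 (1993), 861--867.

\bibitem{Liu}
K.~Liu, J.~Hu and W.~Peng, SOC-ICNN: from polyhedral to conic geometry for
learning convex surrogate functions, arXiv:2604.22355.

\bibitem{Makkuva}
A.~V.~Makkuva, A.~Taghvaei, S.~Oh and J.~Lee, Optimal transport mapping via input
convex neural networks, \emph{International Conference on Machine Learning}, 2020.

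\bibitem{McCann}
R.~J.~McCann, Existence and uniqueness of monotone measure-preserving maps,
\emph{Duke Math. J.} 80 (1995), 309--323.

\bibitem{Popoviciu}
T.~Popoviciu, Sur certaines in\'egalit\'es qui caract\'erisent les fonctions
convexes, \emph{An. \c{S}ti. Univ. ``Al. I. Cuza'' Ia\c{s}i Sec\c{t}. I a Mat.}
11B (1965), 155--164.

\bibitem{Rockafellar}
R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Shin}
J.~Shin, N.~Kim, G.~Hwang and S.~Park, Minimum width for universal approximation
using squashable activation functions, \emph{International Conference on Machine
Learning}, 2025.

\bibitem{Thakolkaran}
P.~Thakolkaran, A.~Joshi, Y.~Zheng, M.~Flaschel, L.~De~Lorenzis and S.~Kumar,
NN-EUCLID: deep-learning hyperelasticity without stress data, arXiv:2205.06664.

\bibitem{Voigtlaender}
F.~Voigtlaender, The universal approximation theorem for complex-valued neural
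networks, arXiv:2012.03351.

\bibitem{Zheng}
L.~Zheng, D.~M.~Kochmann and S.~Kumar, HyperCAN: hypernetwork-driven deep
parameterized constitutive models for metamaterials, arXiv:2408.06017.

\bibitem{Zhou}
Q.~Zhou and A.~Simonetto, Scalable smooth convex regression via input convex
neural networks, arXiv:2612.26247.

\end{thebibliography}

\end{document}
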